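# The Price of Delay in Zero-Sum Markov Games Is Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delayed feedback and limited adaptivity in two-player zero-sum Markov games with $S$ states, horizon $H$, and $A$ and $B$ actions, when the learner cannot afford to try all $AB$ action pairs. We prove that $\tilde\Theta(SH^{3/2}/\sqrt\epsilon)$ batches are necessary and sufficient to find an $\epsilon$-Nash equilibrium from $\mathrm{poly}(S,H,1/\epsilon)\cdot\tilde O(A+B)$ episodes. We also prove that a delay of $\tau$ episodes costs such a learner $\tilde\Theta(H^2S\tau)$ regret. Both bounds are tight in every parameter up to logarithmic factors. In Markov decision processes neither quantity grows polynomially with $S$, so competition changes the cost of delay. The lower bound forces the learner to discover the states one after another. The upper bound solves a single matrix game over all Markov policies and pays only one extra batch for each state it discovers.

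## 1 Introduction

A learner whose feedback arrives late can revise its plans only occasionally. Yang et al. (2023) turned this observation into a reduction: an algorithm with $N$ batches tolerates stochastic delays at an additive regret cost of about $HN\,\mathbb E[\tau]$. Markov decision processes (MDPs) can be learned in $O(H+\log\log K)$ batches over $K$ episodes (Zhang et al., 2022). Their delay term is therefore $\tilde O(H^2\mathbb E[\tau])$, however many states there are. For zero-sum Markov games (MGs), Yang et al. obtained $\tilde O(H^2SAB\,\mathbb E[\tau])$. They asked whether this is tight, and whether the batch number can be made independent of $S$.

Qiao and Wang (2024) removed the dependence on $S$ by exploring all $AB$ action pairs. However, the number of episodes needed to learn a game scales with $A+B$, not $AB$ (Bai et al., 2020; Jin et al., 2021). This leaves two questions for learners with the right dependence on the actions:

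> 1. How many batches are needed to learn a zero-sum MG from a number of episodes linear in $A+B$?
> 2. What does delayed feedback cost such a learner?

We answer both up to logarithmic factors.

**Table 1.** Batch numbers and delay terms, without logarithmic factors. The first three delay terms follow from the reduction of Yang et al. (2023).

| Setting and source | Episodes scale with | Batches | Delay term |
|---|---|---|---|
| MDP (Zhang et al., 2022) | $A$ | $H$ | $H^2\mathbb E[\tau]$ |
| Zero-sum MG (Yang et al., 2023) | $AB$ | $HSAB$ | $H^2SAB\,\mathbb E[\tau]$ |
| Zero-sum MG (Qiao and Wang, 2024) | $AB$ | $H$ | $H^2\mathbb E[\tau]$ |
| **This work, upper bounds** | $A+B$ | $SH^{3/2}/\sqrt\epsilon$ | $H^2S\,\mathbb E[\tau]$ |
| **This work, lower bounds** | at most $AB/\mathrm{poly}(S,H,1/\epsilon)$ | $SH^{3/2}/\sqrt\epsilon$ | $H^2S\,\mathbb E[\tau]$ |

**Our Contributions.**

- **New lower bound.** Unless it uses nearly $AB$ episodes, every learner needs $\tilde\Omega(SH^{3/2}/\sqrt\epsilon)$ batches (Theorem 1). The factor $S$ is present even at constant accuracy and logarithmic horizon.
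- **Matching algorithm.** This batch number is attainable with a number of episodes nearly linear in $A+B$ (Theorem 3). The algorithm takes exponential time. A polynomial-time alternative loses a factor $H^{3/2}$ in batches and needs only $\tilde O(H^6S^3(A+B)/\epsilon^2)$ episodes (Theorem 4).
- **Tight price of delay.** The delay term is $\tilde\Theta(H^2S\,\mathbb E[\tau])$ (Theorems 5 and 6). Over a polynomially wide range of delays, this determines the minimax regret among all algorithms (Corollary 7).

The delay-free terms of our regret bounds are not optimal in $S$ and $H$. They scale as $\sqrt K$ for the policies the learner recommends, and as $K^{2/3}$ for the policies it deploys.

### 1.1 Related Works

**Delayed feedback.** Additive delay terms are known for bandits (Joulani et al., 2013; Lancewicki et al., 2021; Schlisselberg et al., 2026) and MDPs (Howson et al., 2023; Yang et al., 2023). Yang et al. also state a delay term $H^2nS\,\mathbb E[\tau]$ for $n$-player games, derived from a multi-batched version of V-learning. Section 3 shows that the guarantee stated for that batched algorithm cannot hold. We establish the term $H^2S\,\mathbb E[\tau]$ for zero-sum games by another route.

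**Algorithms with few batches.** Zhang et al. (2022) and Qiao and Wang (2024) prove the lower bound $\Omega(H/\log_AK+\log\log K)$, which does not grow with $S$. For matrix games, Karmarkar et al. (2026) use $\tilde O(\epsilon^{-2/3})$ exact matrix-vector products. Our lower bound follows the hidden-chain method of Nemirovski (1994). Its new ingredient is a way to place almost $SH$ chains in sequence within $H$ steps without losing the incentive to solve them.

**Markov games and matrix games.** Our matrix solver modifies the sampling method of Grigoriadis and Khachiyan (1995). It uses a simple Bernoulli factory (Keane and O'Brien, 1994) and a penalty related to the negative-regret device of Agarwal et al. (2017). Theorem 3 draws on exponential weights over Markov policies (Liu et al., 2022), known states (Brafman and Tennenholtz, 2002), and restricted games (McMahan et al., 2003). Theorem 4 combines upper and lower value iteration (Bai and Jin, 2020) with policy covers (Cui et al., 2023; Wang et al., 2023).

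## 2 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$. A tilde hides factors polylogarithmic in the problem parameters and the inverse failure probability. Logarithms are natural unless a base is shown.

**Zero-sum Markov games.** An episode starts at a fixed state $s_1$ and has $H$ steps. At step $h$ in state $s\in[S]$, the max-player chooses a row $a\in[A]$ and the min-player simultaneously chooses a column $b\in[B]$. The max-player receives a reward in $[0,1]$ with mean $r_h(s,a,b)$, and the next state is drawn from $\mathbb P_h(\cdot\mid s,a,b)$. The learner controls both players and observes whole trajectories.

Let $V^{\mu,\nu}$ be the expected total reward under policies $(\mu,\nu)$. A dagger denotes a best response among all history-dependent policies. Define
$$\mathrm{Gap}(\mu,\nu)=V^{\dagger,\nu}-V^{\mu,\dagger}.$$
A pair with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium. Backward induction gives a Markov Nash equilibrium, with value functions $V^\star$ and $Q^\star$. Every Markov policy has a Markov best response.

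**Multi-batched algorithms.** We use the protocol of Yang et al. (2023). At the start of a batch, the learner fixes the sequence of joint policies it will execute, together with a stopping rule that may depend on the batch's data. Our lower bound allows history-dependent and correlated policies. Our algorithms fix the length of each batch when it starts.

**Delayed feedback.** The trajectory of episode $k$ becomes available when episode $k+\tau_k$ ends.

**Assumption 1.** The delays $\tau_k$ are i.i.d. positive integers, independent of the trajectories and of the learner's randomness.

Write $d_\tau(q)=\min\{d:\Pr[\tau\le d]\ge q\}$. Markov's inequality gives $d_\tau(1/2)\le2\mathbb E[\tau]$.

We consider two notions of regret. $\mathrm{Regret}(K)$ sums the gaps of the marginal policies *deployed* in the first $K$ episodes. $\mathrm{Regret}^{\rm rec}(K)$ sums the gaps of pairs that the learner *recommends* before each episode, as in analyses of V-learning.

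## 3 A Lower Bound for Multi-batched Algorithms

Let $\lambda=\lceil\log_2A\rceil\lceil\log_2S\rceil$ and
$$N_\epsilon=SH\sqrt{H/\epsilon}.$$
The lower bounds need the following size conditions.

**Assumption 2.** $S\ge\max\{2,64\lambda^2\}$, $H\ge4\lceil\log_2S\rceil$, and $\min\{A,B\}\ge7$.

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds. Suppose Assumption 2 holds, $0<\epsilon\le H/49$, and $\min\{A,B\}\ge\sqrt{H/\epsilon}$. Then there is a distribution over games on which every algorithm with at most $cN_\epsilon/\lambda^2$ batches and at most $AB/(40N_\epsilon)$ episodes outputs a pair with gap larger than $\epsilon$, with probability at least $3/4$.

The proof is in Appendix A. The states are grouped into the nodes of a binary tree, and the values of the states in a node encode a secret row. At an internal node, exactly one of the $AB$ action pairs leads to the right child. Its row is the secret of the left child. A learner who cannot try all pairs must therefore finish the left subtree before entering the right one. A Reed–Solomon code prevents the encoded signal from fading on its way up the tree. There are $\tilde\Omega(SH)$ leaves, and each takes $\Omega(\sqrt{H/\epsilon})$ batches.

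**Relation with multi-batched V-learning.** Yang et al. (2023, Section 5.3 and Table 1) state that a version of V-learning has regret $\tilde O(\sqrt{H^5SAK})$, measured by coarse correlated equilibrium gaps, with $O(nHS\log K)$ batches. In a zero-sum game, the marginals of an approximate coarse correlated equilibrium form an approximate Nash equilibrium. Selecting a random episode would thus give an $\epsilon$-Nash equilibrium from $\tilde O(H^5SA/\epsilon^2)$ episodes and $\tilde O(HS)$ batches.

This contradicts Theorem 1 when $H=S$, $\epsilon=1/S$, $A=B=S^{20}$, and $S$ is large. The difficulty in their argument is that the bandit subroutine's guarantee concerns its current strategy, whereas actions are drawn from a frozen one.

## 4 Multi-batched Algorithms for Markov Games

### 4.1 A Subroutine for Matrix Games

Let $M\in[0,1]^{X\times Y}$ be unknown. A *scan* of a pair $(x',y')$ returns random vectors in $[0,1]^X$ and $[0,1]^Y$ with means $M(\cdot,y')$ and $M(x',\cdot)$. Different scans use independent randomness.

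**Lemma 2.** Let $\theta\in(0,1/16]$, $\delta\in(0,1)$, and $\ell=\log(8|X||Y|/\delta)$. There is an algorithm that makes $O(\ell^2\theta^{-2}\log\frac{\ell}{\theta\delta})$ scans in $O(\ell/\sqrt\theta)$ batches. With probability at least $1-\delta$, it returns pairs $(x_t,y_t)_{t\le T}$ and a number $v$ such that
$$\max_x\frac1T\sum_tM(x,y_t)\le v+8\theta,\qquad \min_y\frac1T\sum_tM(x_t,y)\ge v-8\theta.\tag{1}$$
Its last batch scans every returned pair. It runs in time polynomial in $|X||Y|$, $1/\theta$ and $\log(1/\delta)$.

The algorithm and its analysis are in Appendix B. The linear dependence of the batch number on $\ell$ is essential below, where $\ell$ is about $SH$.

### 4.2 The Optimal Number of Batches

Backward induction handles the layers one at a time, and may have to start again whenever a state is discovered. We instead apply Lemma 2 once, to the matrix indexed by all deterministic Markov policies. Fixing one player's policy leaves an MDP for the other, so a scan costs a number of episodes linear in $A+B$. A scan must be repeated only when it discovers a new state, which happens at most $SH$ times in the whole run.

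The resulting mixtures of policies need not be safe against a history-dependent opponent. We extract safe Markov policies by solving two restricted games, which requires no further data.

**Theorem 3.** For every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, there is an algorithm that outputs a Markov $\epsilon$-Nash equilibrium with probability at least $1-\delta$. It uses
$$O\Big(\big(SH\log(2AB)+\log(1/\delta)\big)\sqrt{H/\epsilon}\Big)=\tilde O(N_\epsilon)$$
batches and $\tilde O(S^7H^{13}(A+B)/\epsilon^5)$ episodes.

*Proof.* See Appendix C.1.

### 4.3 A Polynomial-Time Algorithm

For small $\epsilon$ we also need an algorithm whose sample size scales as $\epsilon^{-2}$. We obtain it by applying Lemma 2 at each state, with an accuracy that depends on how often the state is reached.

**Theorem 4.** For every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, there is a polynomial-time algorithm that outputs a Markov $\epsilon$-Nash equilibrium with probability at least $1-\delta$. It uses $\tilde O(SH^3/\sqrt\epsilon)$ batches and $\tilde O(H^6S^3(A+B)/\epsilon^2)$ episodes.

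*Proof.* See Appendix C.2.

## 5 Results for Delayed Feedback

As in Yang et al. (2023), we wait for the feedback of each batch. We halve the target accuracy in phases and play the latest equilibrium while waiting. A waiting episode then costs $O(\epsilon)$ instead of $H$, and the products $\epsilon N_\epsilon$ sum to $O(H^2S)$.

**Theorem 5.** Suppose Assumption 1 holds and fix $q\in(0,1)$. There are algorithms, neither of which knows the delay distribution, that respectively guarantee with probability at least $1-\delta$
$$\mathrm{Regret}^{\rm rec}(K)\le\tilde O\Big(\sqrt{H^6S^3(A+B)K/q}+(SH)^{O(1)}\tfrac{A+B}{q}+H^2S\,d_\tau(q)\Big),$$
$$\mathrm{Regret}(K)\le\tilde O\Big(\big(H^7S^3(A+B)/q\big)^{1/3}K^{2/3}+(SH)^{O(1)}\tfrac{A+B}{q}+H^2S\,d_\tau(q)\Big).$$
For $q=1/2$, the delay term is $\tilde O(H^2S\,\mathbb E[\tau])$.

**Theorem 6.** Suppose Assumption 2 holds and every delay equals $\tau$, where $1\le\tau\le AB/(2000S^2H^2)$. For either notion of regret, every algorithm has expected regret
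$$\Omega\big(\min\{HK,\;H^2S\tau/\lambda^2\}\big)$$
on some game.

Both proofs are in Appendix D.

**Corollary 7.** There is an absolute constant $C$ such that the following holds under Assumption 2. If every delay equals $\tau$ and
$$(SH)^C(A+B)\le\tau\le\frac{AB}{2000S^2H^2},\qquad SH\tau\le K\le\frac{\tau^{3/2}}{\sqrt{H(A+B)}},$$
then the minimax value of $\mathbb E[\mathrm{Regret}(K)]$ is $\tilde\Theta(H^2S\tau)$.

*Proof.* Take $q=1/2$ and $\delta=1/(HK)$ in the second bound of Theorem 5. In the stated range, its first two terms are $\tilde O(H^2S\tau)$. Theorem 6 gives the lower bound. ∎

The range is nonempty when, for example, $A=B$ is a sufficiently large power of $SH$ and $\tau=\lceil A^{3/2}\rceil$.

## 6 Conclusion and Future Work

We determined the batch complexity and the price of delay in zero-sum Markov games for learners whose sample size is linear in $A+B$. Both are linear in the number of states, unlike their counterparts in MDPs.

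Three questions remain. The first is whether the optimal batch number can be attained in polynomial time. The second is whether the delay term $H^2S\,\mathbb E[\tau]$ is compatible with a delay-free term that is optimal in $S$ and $H$. The third is whether the deployed policies can attain $\sqrt{(A+B)K}$ regret with this delay term. That rate is known for matrix games without delay (Zhang, 2026).

## A Proof of Theorem 1

### A.1 The games

**The code.** Let $k=\lceil\log_2A\rceil$ and choose a prime $p\in[2\lambda,4\lambda]$. Identify the rows with distinct polynomials of degree less than $k$ over $\mathbb F_p$. Write $a(i)$ for the value of row $a$ at $i$. Two distinct rows agree on at most a fraction $\kappa=k/p$ of the points.

**The tree.** Set
$$D=\Big\lfloor\log_2\frac S{4p^2}\Big\rfloor,\qquad R=\lfloor H/4\rfloor,\qquad L=\Big\lfloor\tfrac17\sqrt{H/\epsilon}\Big\rfloor,\qquad g=\frac1{L(L+1)}.$$
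The assumptions give $D\ge0$, $L\ge1$, $D+2\le\lceil\log_2S\rceil\le H/4$, and $(D+2)\kappa\le1/2$.

Take a path of $R$ nodes, each the right child of its predecessor. Give every node on the path a complete binary tree of height $D$ as its left subtree. Give the last node a leaf as its right child. The resulting tree has $R2^D+1$ leaves, depth $R+D$, and at most $2^{D+1}$ nodes at each depth. Every downward path has at most $D+1$ left edges.

A node $v$ at depth $t$ owns the states $(v,i,\sigma)$, with $i,\sigma\in\mathbb F_p$, at step $t+2$. There are also two absorbing states, *win* and *lose*. Labels are reused across steps, so $2^{D+1}p^2+2\le S$ states suffice. The only nonzero reward is $1$ in state *win* at each of the last $H'=\lceil H/2\rceil$ steps. All leaves occur before those steps, since $R+D+2\le H/2$.

**The secrets.** Independently and uniformly, draw:

- for each leaf, a row $u$, called its *word*;
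- for each leaf, distinct rows $a_1,\dots,a_{L+1}$ and distinct columns $b_1,\dots,b_L$;
- for each internal node $v$, a column $\beta_v$.

The word $u_v$ of a node $v$ is the word of its rightmost leaf.

**The transitions.** At $s_1$, row $a$ leads to $(\mathrm{root},i,a(i))$ for a uniform $i$.

Let $v$ be an internal node with left child $v^-$ and right child $v^+$. At $(v,i,\sigma)$, the pair $(u_{v^-},\beta_v)$, called the *gate* of $v$, leads to $(v^+,i,\sigma)$. Any other pair $(a,b)$ leads to $(v^-,i',a(i'))$ for a fresh uniform $i'$.

At a leaf state $(v,i,\sigma)$, put $z=\mathbb I\{\sigma=u_v(i)\}$. The pair $(a,b)$ leads to *win* with probability $(1+M_z(a,b))/2$ and to *lose* otherwise, where
$$M_z=\frac1L\mathbb I\{a=a_1\}-\sum_{j=1}^LE_{a_j,b_j}+\sum_{j=1}^{L-1}E_{a_{j+1},b_j}+zE_{a_{L+1},b_L}.\tag{2}$$
Here $E_{a,b}$ is the indicator of the pair $(a,b)$. All entries of $M_z$ lie in $[-1,1]$.

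### A.2 The values

**Lemma 8.** The matrix game $M_z$ has value $zg$.

*Proof.* Suppose the min-player puts mass $y_j$ on $b_j$. The rows $a_1,\dots,a_{L+1}$ earn
$$1/L-y_1,\quad y_1-y_2,\quad\dots,\quad y_{L-1}-y_L,\quad zy_L,$$
and all other rows earn $0$.

For $z=0$, the choice $y_j=1/L$ holds every row to $0$, and row $a_{L+1}$ guarantees $0$.

For $z=1$, the displayed payoffs sum to $1/L$, so the uniform mixture of these rows guarantees $g$. The choice $y_j=(L+1-j)g$ makes all of them equal to $g$. It uses mass $1/2$, and the rest can be placed on any other column. ∎

Write the value of a tree state as $V^\star=\frac{H'}2(1+g\varphi)$. Let $e(v)$ be the largest number of left edges on a downward path from $v$.

**Lemma 9.** We have $\varphi(v,i,\sigma)\in[0,1]$. It equals $1$ if $\sigma=u_v(i)$, and is at most $e(v)\kappa$ otherwise.

*Proof.* For leaves this is Lemma 8. Consider an internal node and assume the claim for its children. Measure payoffs on the scale of $\varphi$.

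A row $a\ne u_{v^-}$ has a payoff that does not depend on the column. It lies in $[0,1]$ and is at most $\kappa+e(v^-)\kappa\le e(v)\kappa$. Row $u_{v^-}$ has payoff $1$ against every column except $\beta_v$, where its payoff is $\varphi(v^+,i,\sigma)$.

Thus $\beta_v$ is a weakly dominant column. The value is the larger of $\varphi(v^+,i,\sigma)$ and the best payoff of a row $a\ne u_{v^-}$. The claim follows from $u_v=u_{v^+}$ and $e(v^+)\le e(v)$. ∎

Let $u^\star$ be the word of the root. At $s_1$, row $u^\star$ has normalized $Q^\star$-value $1$, and every other row has at most $(D+2)\kappa\le1/2$. The min-player can answer any policy $\mu$ with her Nash policy, and $V^{\dagger,\nu}\ge V^\star$. Hence, for every pair $(\mu,\nu)$,
$$\mu_1(u^\star\mid s_1)\le\tfrac12\quad\Longrightarrow\quad\mathrm{Gap}(\mu,\nu)\ge\frac{H'g}8\ge\frac H{32L^2}>\epsilon.\tag{3}$$

### A.3 The learner advances by one cell per batch

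Traverse the tree in the order left subtree, node, right subtree. At an internal node, list its gate. At a leaf, list the $2L$ pairs
$$(a_1,b_1),(a_2,b_1),(a_2,b_2),\dots,(a_L,b_L),(a_{L+1},b_L).$$
Call the listed items *cells*, and number them $1,\dots,m$. Since $2^D\ge S/(128\lambda^2)$, $R\ge H/8$ and $L\ge\sqrt{H/\epsilon}/14$, there is an absolute $c>0$ with
$$cN_\epsilon/\lambda^2\le m-1<N_\epsilon.\tag{4}$$

Let $G_j$ be the game with all cells of index greater than $j$ switched off. A switched-off gate behaves like any other pair. A switched-off leaf cell has its $E$-term removed from (2).

Fix $r\ge2$, and let $\mathcal F_r$ consist of all secrets except the row and the column of cell $r$. We use two facts.

**(a)** Given $\mathcal F_r$, cell $r$ is uniform on at least $(A-L)(B-L)\ge AB/4$ pairs.

**(b)** For $j\le r-2$, the reachable part of $G_j$ is determined by $\mathcal F_r$.

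To check (b), note that the two secrets of cell $r$ affect no cells other than $r-1$, $r$ and $r+1$. For a gate, this is because its row is the word of the preceding leaf, which enters that leaf only through $z$ in its last cell. The only secret that appears outside a cell is $a_1$, in the first term of (2). If cell $r$ is $(a_1,b_1)$, then cell $r-1$ is a gate through which this leaf must be entered. The leaf is therefore unreachable in $G_j$.

**Lemma 10.** An algorithm with at most $m-1$ batches and at most $K$ episodes outputs a pair with gap larger than $\epsilon$ with probability at least $1-4mK/(AB)-1/A$.

*Proof.* Consider a *reference run* in which batch $t$ is played in $G_t$. It can be coupled with the true run so that they agree until a switched-off cell is played at a state of its node.

We bound the probability of this event in the reference run. Cell $1$ is never switched off. Cell $r\ge2$ is switched off only in batches $1,\dots,r-1$.

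Condition on $\mathcal F_r$. By (b), the first $r-2$ batches and the policy sequence of batch $r-1$ are independent of cell $r$. Ignore the stopping rule of batch $r-1$ and continue that batch until $K$ episodes have been played in total. This can only increase the probability of playing the cell.

An episode of this batch visits the node of cell $r$ at most once. Whether it does, and which pair it plays there, depend only on its policy, on fresh randomness, and on the gates of the node's strict ancestors. Those gates are determined by $\mathcal F_r$. Hence the at most $K$ pairs played at the node in batches $1,\dots,r-1$ are independent of cell $r$.

By (a), they include the cell with probability at most $4K/(AB)$. A union bound shows that the two runs differ with probability at most $4mK/(AB)$.

The word $u^\star$ affects only cell $m$, which is off throughout the reference run. So the reference output is independent of $u^\star$. At most one row has probability greater than $1/2$ at $s_1$, and it equals $u^\star$ with probability at most $1/A$. Now apply (3). ∎

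If $K\le AB/(40N_\epsilon)$, then (4) and Lemma 10 give probability at least $1-\frac1{10}-\frac17>\frac34$. This proves Theorem 1. ∎

## B Proof of Lemma 2

Let $n=|X||Y|$ and index the pairs $(x,y)$ by $[n]$. Define
$$W_{(x,y),(x',y')}=M(x,y')-M(x',y).$$
The matrix $W$ is skew-symmetric. A scan of $j$ yields a vector $\xi\in[-1,1]^n$ with $\mathbb E\,\xi_i=W_{ij}$.

### B.1 The algorithm

Set
$$T=\lceil\ell/\theta^2\rceil,\quad P=\Big\lfloor\frac1{16\theta}\Big\rfloor,\quad J=\lceil T\sqrt\theta\rceil,\quad\bar C=28\ell,\quad T'=20\bar CT,\quad L=\lceil\log(8T'/\delta)\rceil.$$

The algorithm makes $T$ *draws* from $[n]$. It keeps weights $w_i$, initially $1$, and caps $c_i$, initially $1/n$. Write $\bar w=w/\|w\|_1$ and $C=\sum_ic_i$.

Within a round, it also keeps the set $U$ of indices whose caps have grown, and a list of *pending* draws that have not yet been scanned. Write $c(U)=\sum_{i\in U}c_i$, and define
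$$f_i=\prod_{j\text{ pending}}(1+\theta W_{ij})\quad(i\notin U),\qquad f_i=1\quad(i\in U).$$
The list never has more than $P$ entries, so every such product lies in $[15/16,16/15]$.

**Repair.** While some $i$ has $\bar w_i>c_i$, double $c_i$, halve $w_i$, and add $i$ to $U$. Abort if $C>\bar C$.

**Algorithm 1.** Repeat the following round until $T$ draws have been made.

1. Set $U=\emptyset$. Sample $J$ independent *tickets*. Each equals $j$ with probability $c_j/\bar C$ and is blank with the remaining probability. In one batch, scan every nonblank ticket $L+1$ times.
2. Take the tickets in order. For each, perform one *step* by tossing a fair coin.
   - On heads, if the ticket is some $j\notin U$, accept it with probability $\bar w_jf_j/(2c_j)$. If accepted, $j$ is a draw. Take its last scan $\xi$, multiply every $w_i$ by $1+\theta\xi_i$, and call Repair.
   - On tails, select each $j\in U$ with probability $\bar w_j/(2\bar C)$, and nothing with the remaining probability. A selected $j$ is a draw and joins the pending list.

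   Stop when the tickets run out, $P$ draws are pending, or $T$ draws have been made in total.
3. In one batch, scan every pending draw. For each resulting $\xi$, multiply every $w_i$ by $1+\theta\xi_i$. Empty the list and call Repair.

Return the $T$ draws $(x_t,y_t)$. Scan each once more, and let $v$ be the maximum over $x$ of the resulting estimate of $\frac1T\sum_tM(x,y_t)$.

**The acceptance test.** Although $f_j$ is unknown, the test can be implemented exactly. Suppose $p$ draws are pending. First reject unless a coin of bias $\bar w_j(1+\theta)^p/(2c_j)\le1$ succeeds. Then mark each pending draw independently with probability $2\theta/(1+\theta)$. For each marked draw $k$, take an unused scan $\xi$ of $j$, other than its last, and reject with probability $(1+\xi_k)/2$.

Since $\mathbb E\,\xi_k=-W_{jk}$, a pending draw $k$ causes no rejection with probability $(1+\theta W_{jk})/(1+\theta)$. Multiplying gives the required acceptance probability.

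A step has more than $L$ marks with probability at most $(2\theta P)^{L}\le8^{-L}$. We analyze an ideal version in which tickets have unlimited scans. During the first $T'$ steps, it agrees with the real algorithm except with probability $\delta/8$.

### B.2 A supermartingale

In the analysis, reveal each ticket and scan only when it is consulted. Let $u_i=w_if_i$ and $\Phi=\sum_iu_i$. Let $\Gamma$ be the sum of $c(U)$ over the executions of Line 3 so far, each measured before its call to Repair.

Every member of $U$ has had its cap doubled in the current round. So $c(U)$ is at most twice the growth of $C$ in that round, and $\Gamma\le2C$. We claim that
$$Z=\Phi\exp(0.4\,C-0.075\,\Gamma)$$
is a supermartingale. There are three kinds of operations to check.

*A step, before Repair.* The cap of $j\notin U$ has not changed since the tickets were sampled. Hence every $j\in[n]$ is drawn with probability $u_j/(4\bar C\|w\|_1)$. Drawing $j$ changes $u_i$ by $\theta u_iW_{ij}$ in expectation, except that $u_i$ is unchanged when both $i$ and $j$ lie in $U$. The expected change in $\Phi$ is therefore proportional to
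$$\sum_{i,j}u_iW_{ij}u_j-\sum_{i,j\in U}u_iW_{ij}u_j.$$
Both sums vanish by skew-symmetry.

*One iteration of Repair.* Here $u_i$ falls from at least $\frac{15}{16}w_i$ to $\frac12w_i$, in terms of the old weight. Since $w_i>c_i\|w\|_1\ge\frac{15}{16}c_i\Phi$, the potential $\Phi$ falls by at least $\frac7{16}\cdot\frac{15}{16}c_i\Phi\ge0.4\,c_i\Phi$. Meanwhile $C$ grows by $c_i$, so $Z$ does not increase.

*Line 3, before Repair.* The scans are independent, so the expected new potential is
$$\sum_iw_i\prod_{j\text{ pending}}(1+\theta W_{ij})\le\Phi+\frac1{15}\sum_{i\in U}w_i\le\Phi\Big(1+\frac{16}{225}c(U)\Big).$$
This is offset by the growth of $\Gamma$, because $16/225<0.075$.

Resetting $U$ in Line 1 does not change $\Phi$, since the pending list is then empty. This proves the claim.

Initially $Z=ne^{0.4}$, and always $Z\ge\Phi e^{C/4}\ge\frac{15}{16}w_ie^{C/4}$. By Ville's maximal inequality, with probability at least $1-\delta/8$,
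$$\log w_i+C/4\le2\ell\quad\text{for all $i$ and at all times.}\tag{5}$$

### B.3 Accuracy

Let $j_1,j_2,\dots$ be the draws in the order in which their scans $\xi^1,\xi^2,\dots$ are applied to $w$. A cap is doubled only when it is below $1$, so Repair shrinks each weight by a total factor of at most $2n$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, after $t$ applications we have
$$\log w_i\ge\theta\sum_{s\le t}\xi^s_i-\theta^2T-\log(2n).$$

By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/8$,
$$\sum_{s\le t}(\xi^s_i-W_{ij_s})\ge-\sqrt{2T\ell}\quad\text{for all $i$ and all }t\le T.$$
Combining these bounds with (5) and $T\le2\ell/\theta^2$ gives, at all times,
$$\frac C4+\theta\max_i\sum_{s\le t}W_{ij_s}\le7\ell.\tag{6}$$

The maximum is nonnegative because $\sum_{r,s\le t}W_{j_rj_s}=0$. Hence $C\le\bar C$, and Repair never aborts. At $t=T$, (6) gives
$$\max_x\frac1T\sum_tM(x,y_t)-\min_y\frac1T\sum_tM(x_t,y)\le7\theta.$$
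By Hoeffding's inequality, $v$ is within $\theta$ of the first term except with probability $\delta/8$. This proves (1).

### B.4 The number of rounds

For adapted indicators $I_t$ with conditional means $p_t$, the standard exponential supermartingales show that each of
$$\sum I_t\le2\sum p_t+\ell,\qquad\sum I_t\ge\tfrac12\sum p_t-\ell$$
holds for all partial sums with probability at least $1-e^{-\ell}\ge1-\delta/8$.

Each step produces a draw with probability at least $1/(5\bar C)$. By the second inequality there are at most $10\bar C(T+\ell)\le T'$ steps. Every round except the last falls into one of three classes.

- **The tickets run out.** There are at most $T'/J\le20\bar C/\sqrt\theta$ such rounds.
- **$c(U)>\sqrt\theta$ on entering Line 3.** Since $\Gamma\le2\bar C$, there are at most $2\bar C/\sqrt\theta$ such rounds.
- **The pending list fills while $c(U)\le\sqrt\theta$.** A step with $c(U)\le\sqrt\theta$ adds a pending draw with probability at most $\sqrt\theta/(4\bar C)$. By the first inequality, all such steps add at most $10T\sqrt\theta+\ell$ pending draws. Since $P\ge1/(32\theta)$, there are $O(\ell/\sqrt\theta)$ such rounds.

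Each round uses two batches and at most $J(L+1)+P$ scans, which gives the stated totals. The failure probabilities sum to less than $\delta$. Stopping the algorithm if it exceeds these totals makes them hold always. ∎

## C Proofs for Markov Games

Both algorithms sample transitions in the same way. Suppose we hold a policy pair that reaches $(h,s)$ with probability at least $\rho$. To *request* a sample at $(h,s,a,b)$, run $\lceil\iota/\rho\rceil$ episodes that follow this pair and then play $(a,b)$ at step $h$. Keep the reward and next state from the first of them that reaches $(h,s)$.

A request fails with probability at most $e^{-\iota}$. Otherwise it returns an exact independent sample, by the Markov property. Any number of requests can share a batch. We take $\iota$ logarithmic and large enough for a union bound over all requests.

### C.1 Proof of Theorem 3

Let $\theta=\epsilon/(20H)$ and $\eta=\theta/(SH)$.

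**Part 1: A fixed empirical game.** For the analysis, draw in advance a table of $m=\tilde O(H^2S/\eta^2)$ samples for every tuple $(h,s,a,b)$. Let $\hat G$ be the resulting empirical game. With probability at least $1-\delta/3$, every tuple satisfies
$$\|\hat{\mathbb P}_h-\mathbb P_h\|_1\le\frac\eta{2H},\qquad|\hat r_h-r_h|\le\frac\eta{2H}.$$
Condition on such a table. Summing the one-step errors shows that, for every Markov pair, reach probabilities in the two games differ by at most $\eta/2$ and values differ by at most $\theta H$.

The learner *reveals* a tuple by making $m$ requests there, which we couple to return the table's samples. All other transitions use fresh randomness, and no tuple is revealed twice.

Call $(h,s)$ *known* if the learner has stored a Markov pair that reaches it in $\hat G$ with probability at least $\eta$. Initially only $(1,s_1)$ is known. Tuples at known states can be revealed using $\rho=\eta/2$.

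**Part 2: A fixed matrix over policies.** For deterministic Markov policies $(\mu,\nu)$, define vectors $d_h$ recursively. Let $d_1$ be the point mass at $s_1$. Call $(h,s)$ *live* for this pair if $d_h(s)\ge\eta$, and set
$$d_{h+1}=\sum_{s:\,(h,s)\text{ live}}d_h(s)\,\hat{\mathbb P}_h(\cdot\mid s,\mu_h(s),\nu_h(s)),$$
$$F(\mu,\nu)=\sum_{(h,s)\text{ live}}d_h(s)\,\hat r_h(s,\mu_h(s),\nu_h(s)).$$
Thus $F(\mu,\nu)\in[0,H]$ is the expected reward collected in $\hat G$ before the first visit to a state that is not live. Such a visit occurs with probability at most $SH\eta=\theta$. The matrix $F$ depends on the table but not on the set of known states.

**Part 3: Exact scans.** To scan a list of pairs $(\mu',\nu')$, proceed as follows.

1. In one batch, reveal all unrevealed tuples $(h,s,a,\nu'_h(s))$ and $(h,s,\mu'_h(s),b)$, for every listed pair, every known $(h,s)$, and all $a$ and $b$.
2. Run the recursion for every pair of the form $(\mu,\nu')$ or $(\mu',\nu)$. It can be evaluated until it meets a live state that is not known. If this happens, the pair reaches that state in $\hat G$ with probability at least $\eta$. Store the pair, declare the state known, and return to Line 1.

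On completion, the learner has the exact vectors $F(\cdot,\nu')$ and $F(\mu',\cdot)$. Every repetition adds a known state, so there are at most $SH$ repetitions over all calls together.

Run Lemma 2 on $M=F/H$ with accuracy $\theta$ and confidence $\delta/3$. Here $\ell=SH\log(AB)+\log(24/\delta)$. This takes $O(\ell/\sqrt\theta)+SH$ batches, as claimed.

There are $\tilde O(S^2H^2/\theta^2)$ scans. Each reveals at most $SH(A+B)$ tuples, and each tuple costs $\tilde O(m/\eta)$ episodes. The total is $\tilde O(S^7H^8(A+B)/\theta^5)$ episodes, as claimed.

**Part 4: Extracting Markov policies.** Let $(\mu^t,\nu^t)_{t\le T}$ and $v$ be the output. Define a Markov game $G^+$ from $\hat G$ by two changes:

- At a known $(h,s)$, the min-player may use only the columns $\{\nu^t_h(s):t\le T\}$.
- On entering an unknown state at step $h$, the game ends with an additional reward $H-h+1$.

The last batch of Lemma 2 scans every output pair, so the learner knows $G^+$ completely. Let $(\mu^+,\hat\nu)$ be a Markov Nash equilibrium of $G^+$, and extend $\hat\nu$ arbitrarily to unknown states. Write $V_+$ and $\hat V$ for values in $G^+$ and $\hat G$.

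For every deterministic Markov $\mu$ and every $t$, all live states of $(\mu,\nu^t)$ are known. Hence $V_+^{\mu,\nu^t}\le F(\mu,\nu^t)+\theta H$. Moreover, sampling the action of $\mu^+$ independently at each $(h,s)$ expresses it as a mixture of deterministic Markov policies, and this mixture does not depend on $t$. Therefore
$$\hat V^{\dagger,\hat\nu}\le\mathrm{val}(G^+)\le\frac1T\sum_tV_+^{\mu^+,\nu^t}\le\max_\mu\frac1T\sum_tF(\mu,\nu^t)+\theta H\le H(v+9\theta).$$
The first inequality holds because unknown states pay the largest possible amount. The second holds because each $\nu^t$ is allowed in $G^+$. The last is (1).

Symmetrically, restrict the max-player to the rows $\mu^t_h(s)$ and let unknown states pay $0$. Her Markov Nash policy $\hat\mu$ in that game satisfies
$$\hat V^{\hat\mu,\dagger}\ge\min_\nu\frac1T\sum_tF(\mu^t,\nu)\ge H(v-8\theta).$$

Best responses to $\hat\mu$ and $\hat\nu$ can be taken to be Markov, so passing to the true game adds at most $2\theta H$. Thus $\mathrm{Gap}(\hat\mu,\hat\nu)\le19\theta H\le\epsilon$. ∎

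### C.2 Proof of Theorem 4

Let $\alpha=\epsilon/(170H^2)$. For each $(h,s)$, keep a number $\rho_h(s)\in\{0\}\cup[\alpha/S,1]$, initially $0$, and a policy pair that reaches $(h,s)$ with at least this probability.

**Algorithm 2.** Repeat the following epoch.

1. Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, treat all states in parallel.
   - If $\rho_h(s)=0$, set $\overline V_h(s)=H-h+1$ and $\underline V_h(s)=0$, and choose arbitrary strategies.
   - Otherwise let
   $$\theta_h(s)=\min\Big\{\tfrac1{16},\ \alpha\max\big\{1,(S\rho_h(s))^{-1/2}\big\}\Big\}.$$
   Apply Lemma 2 with this accuracy to $(r_h+\mathbb P_h\overline V_{h+1})(s,\cdot,\cdot)/H$ and to $(r_h+\mathbb P_h\underline V_{h+1})(s,\cdot,\cdot)/H$. A scan consists of $A+B$ requests. Denote the averaged strategies and value estimates by $(\overline\mu,\overline\nu,\overline v)$ and $(\underline\mu,\underline\nu,\underline v)$. Set
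   $$\overline V_h(s)=H(\overline v+8\theta_h(s)),\qquad\underline V_h(s)=H(\underline v-8\theta_h(s)),$$
   both clipped to $[0,H-h+1]$.
2. In one batch, run $(\overline\mu,\underline\nu)$ for $\tilde O(S/\alpha)$ episodes. Let $d_h(s)$ be its reach probabilities and $\hat d_h(s)$ the observed frequencies.
3. Wherever $\hat d_h(s)>4\max\{\rho_h(s),\alpha/S\}$, store this pair and set $\rho_h(s)=\hat d_h(s)/2$. If there is no such $(h,s)$, return $(\underline\mu,\overline\nu)$.

By Bernstein's inequality and a union bound, we may assume that all calls to Lemma 2 succeed and that $|\hat d_h(s)-d_h(s)|\le d_h(s)/2+\alpha/S$ in every epoch. Then every update satisfies $\rho_h(s)\le d_h(s)$. At termination,
$$d_h(s)\le10\max\{\rho_h(s),\alpha/S\}.\tag{7}$$

**Accuracy.** Backward induction with (1) gives $\overline V_h\ge V_h^{\dagger,\overline\nu}\ge V_h^{\underline\mu,\dagger}\ge\underline V_h$. Put $\Delta_h=\overline V_h-\underline V_h\ge0$. When $\rho_h(s)>0$, (1) also gives
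$$\Delta_h(s)\le\mathbb E_{a\sim\overline\mu,\,b\sim\underline\nu}\big[\mathbb P_h\Delta_{h+1}(s,a,b)\big]+32H\theta_h(s).$$
When $\rho_h(s)=0$, we have $\Delta_h(s)\le H$. Unrolling and using (7),
$$\mathrm{Gap}(\underline\mu,\overline\nu)\le\sum_h\Big(10\alpha H+32H\alpha\Big(1+\sum_s\sqrt{10\,d_h(s)/S}\Big)\Big)\le170H^2\alpha=\epsilon.$$
The second inequality uses $\sum_s\sqrt{d_h(s)/S}\le1$.

**Cost.** Each update at least doubles $\max\{\rho_h(s),\alpha/S\}$, so there are at most $1+SH\log_2(S/\alpha)$ epochs. Since $\theta_h(s)\ge\alpha$, an epoch takes $\tilde O(H/\sqrt\alpha)$ batches. This gives $\tilde O(SH^3/\sqrt\epsilon)$ batches in total.

Since $\theta_h(s)^2\rho_h(s)\ge\alpha^2/(256S)$, a call to Lemma 2 takes $\tilde O(S(A+B)/\alpha^2)$ episodes. There are at most $2SH$ calls per epoch. The total is $\tilde O(S^3H^2(A+B)/\alpha^2)$ episodes, as claimed. All computations take polynomial time. ∎

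## D Proofs for Delayed Feedback

### D.1 Proof of Theorem 5

**Simulating a batch.** Execute each planned episode $\lceil\iota/q\rceil$ times, where $\iota$ is logarithmic. Then wait until at least one copy of each has returned, and keep the first copy to return, breaking ties by episode number. The selection depends only on the delays, so the kept trajectories have the same law as an undelayed batch.

Except with probability $e^{-\iota}$, each planned episode has a copy with delay at most $d_\tau(q)$. Hence, with high probability, an algorithm with $N'$ batches and $K'$ episodes is simulated using $\tilde O(K'/q)$ *exploring* episodes and at most $N'd_\tau(q)$ *waiting* episodes.

**Phases.** Let $\epsilon_j=H2^{-j}$. In phase $j=1,\dots,J$, compute an $\epsilon_j$-Nash equilibrium with confidence $\delta/(2J)$. Use Theorem 3 if $\epsilon_j\ge H^{-2}$ and Theorem 4 otherwise.

Throughout phase $j$, recommend the previous phase's output, which has gap at most $2\epsilon_j$. In phase $1$ any pair has this property. Deploy the recommendation in waiting episodes. After phase $J$, deploy and recommend its output.

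For both notions of regret, the waiting episodes cost at most
$$d_\tau(q)\cdot\tilde O\Big(\sum_{\epsilon_j\ge H^{-2}}SH^{3/2}\sqrt{\epsilon_j}+\sum_{\epsilon_j<H^{-2}}SH^3\sqrt{\epsilon_j}\Big)=\tilde O\big(H^2S\,d_\tau(q)\big).$$
The exploring episodes of the phases with $\epsilon_j\ge H^{-2}$ cost $\tilde O((SH)^{O(1)}(A+B)/q)$. Each later phase has $\tilde O(\Lambda/\epsilon_j^2)$ exploring episodes, where $\Lambda=H^6S^3(A+B)/q$.

**Recommended policies.** Let $J$ be the first index with $\epsilon_J\le1/K$. The exploring episodes of each later phase cost
$$2\epsilon_j\min\{K,\tilde O(\Lambda/\epsilon_j^2)\}=\tilde O(\sqrt{\Lambda K}).$$
There are logarithmically many phases, and the episodes after phase $J$ cost at most $1$ in total.

**Deployed policies.** Let $J\ge0$ be the first index with $\epsilon_J\le(H\Lambda/K)^{1/3}$. If $J=0$, the trivial bound $HK$ suffices. Otherwise each exploring episode costs at most $H$, so the remaining regret is
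$$\tilde O(H\Lambda/\epsilon_J^2)+\epsilon_JK=\tilde O\big((H\Lambda)^{1/3}K^{2/3}\big).\qquad∎$$

### D.2 Proof of Theorem 6

Use the distribution of Appendix A with $\epsilon=H/49$, so that $N_\epsilon=7SH$. Let $K_0=\min\{K,(m-1)\tau\}$. By (4) and the bound on $\tau$,
$$K_0\le7SH\tau\le\frac{AB}{40N_\epsilon}.$$

Divide the first $K_0$ episodes into blocks of length $\tau$. No feedback from a block arrives before that block ends. Hence the pair deployed or recommended in any episode $k\le K_0$ is the output of an algorithm with at most $m-1$ batches and at most $K_0$ episodes.

By Lemma 10, the expected gap of that pair is at least $\frac34\cdot\frac H{49}$. Summing over $k\le K_0$ and using (4), the regret averaged over the distribution is $\Omega(\min\{HK,H^2S\tau/\lambda^2\})$. Some game in the support attains at least this average. ∎
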